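# Starting costly altruism from a single cooperator in Hamilton's model of random groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Fontanari and Santos showed that biparental reproduction lets rare strong altruists invade an infinite population of temporary random groups of size $n$, but only if the cost $c$ is below $1/(2n-3)$. We ask what happens to a single cooperator in a population of $N$ individuals when the cost is higher, so that defection is stable for every amplification factor $r$. For their monoecious model, with fixed $n\ge3$ and $1/(2n-3)<c<1$, we find an explicit constant $\Lambda(n,c)$ such that the fixation probability is asymptotic to $\Lambda/N$ as $N\to\infty$ if and only if $\sqrt N\ll r\ll N$. No choice of $r$ does asymptotically better. The cooperator outperforms a neutral mutant up to a critical cost, which is about $0.745$ for $n=3$ and $1-2/n$ for large $n$. The tolerable cost therefore tends to the whole baseline fitness as groups grow, whereas the deterministic bound tends to zero. Fixation is triggered by one chance meeting of two cooperators. With asexual reproduction, the fixation probability is always below $1/N$.

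## 1. Introduction

A strong altruist pays for a benefit that goes only to others. Hamilton [1] and Wilson [2] concluded that such behavior cannot spread when groups are formed at random in every generation. Most remedies change the grouping, for instance by letting groups last several generations [3]. A remedy that maintains altruism once it is common must still explain how it becomes common. This is the problem of origination [4].

Fontanari and Santos [5] kept the random groups and required instead that each offspring have two different parents. In their model a cooperator pays $c$, out of a baseline fitness of $1$, to give a total benefit $rc$ to her $n-1$ companions. They found that rare cooperators invade an infinite population if $c<1/(2n-3)$ and $r$ is large. For higher costs, cooperators must start above a threshold frequency of order $1/r$. The finite population simulations reported there start with at least half of the population cooperating on average.

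A new behavior, however, starts in one individual. It is said to be favored if its fixation probability $\rho_1$ exceeds the neutral value $1/N$. In a bistable game this can happen under weak selection, as described by the one-third law [6]. At fixed selection strength, crossing the threshold is exponentially unlikely [7, 8]. One would therefore expect a costly cooperator to have almost no chance whenever the threshold number of cooperators, of order $N/r$, is large.

We show that this expectation fails in the model of [5]. Fix $n\ge3$ and $1/(2n-3)<c<1$, and let $N\to\infty$. Then

$$
N\rho_1\longrightarrow\Lambda=\frac{(n-1)(n-2)(2n-3)(1-c)}{[(2n-3)c-1]^2}
\quad\text{if and only if}\quad \sqrt N\ll r\ll N, \tag{1}
$$

where $u\ll v$ means $u/v\to0$. In groups of eight, for example, a cooperator who gives up half her baseline fitness fixes about nine times as often as a neutral mutant. The deterministic bound on her cost is $1/13$.

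The mechanism is simple. The lineage of the mutant is short-lived, but with probability about $\Lambda/N$ two of its members land in the same group. This pair leaves of order $r$ cooperators, which clears the threshold if $r\gg\sqrt N$. If $r$ is as large as $N$, the companions of a lone cooperator flood the population with defectors and make the meeting less likely.

Parts of this picture have precedents. The closest we know is due to Robson and Vega-Redondo [9], who showed that a few mutants matched together by chance can overturn an equilibrium under imitation dynamics. Later work has examined the sampling of interaction partners [10] and the crossing of an Allee threshold by bursts of pair reproduction [11]. A rare event within a doomed lineage is also the idea behind stochastic tunneling [12], where the event is a second mutation. To our knowledge, the law (1), its range of validity and the resulting critical cost are new.

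Section 2 defines the model, and Section 3 collects what we need from the deterministic limit. Section 4 derives the fixation probability and ends with the full statement of the results. Section 5 discusses their scope. Appendix A treats $r\le\sqrt N$.

## 2. Model

There are $G$ groups of size $n\ge3$, and $N=nG$. Let $0<c<1$, $r>1$ and $a=rc/(n-1)$. In a group with $i$ cooperators, cooperators and defectors have fitness

$$
f_c(i)=1-c+(i-1)a,\qquad f_d(i)=1+ia. \tag{2}
$$

The group produces a Poisson number of offspring whose mean is its total fitness, $\pi(i)=n+ic(r-1)$. For each offspring, a first parent is drawn from the group in proportion to fitness. A second is drawn in the same way from the remaining members. The offspring copies either parent with probability $1/2$.

All offspring enter a common pool, from which the $N$ places in the new groups are filled by sampling with replacement. This is the biparental model of [5]. If the pool is empty, which has probability at most $e^{-N}$, we repeat the reproduction step.

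Let $X_t$ be the number of cooperators in the groups in generation $t$. Given $X_t$, their places are uniformly distributed, so $X_t$ is a Markov chain. It is absorbed at $0$ or $N$ almost surely, because a pool of size one is always possible. We write $\rho_x$ for the probability of absorption at $N$ when $X_0=x$.

Throughout, $n$ and $c$ are fixed, and $r$ may depend on $N$. The letters $C$ and $\kappa$ denote positive constants that depend only on $n$ and $c$ and may change from line to line.

## 3. Deterministic limit

Let $w(i)$ be the mean number of cooperator offspring of a group with $i$ cooperators. Then $w(0)=0$ and $w(n)=nf_c(n)$. For $0<i<n$, averaging over the two parents gives

$$
\begin{aligned}
w(i)&=\frac{if_c}{2}\left[1+\frac{(i-1)f_c}{\pi-f_c}+\frac{(n-i)f_d}{\pi-f_d}\right]\\
&=if_c+\frac{a+c}{2}\,i(n-i)\,h_i,
\qquad h_i=\frac{f_cf_d}{(\pi-f_c)(\pi-f_d)},
\end{aligned} \tag{3}
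$$

with all fitnesses evaluated at $i$. The second line uses $\pi-f_c=(i-1)f_c+(n-i)f_d$ and $f_d-f_c=a+c$.

In particular,

$$
w(1)=\frac{1-c}{2}\left[1+\frac{(n-1)(1+a)}{(n-2)(1+a)+1-c}\right].
$$

As $r\to\infty$, we have

$$
w(1)\uparrow R=\frac{(2n-3)(1-c)}{2n-4},
\qquad
\frac{w(2)}r\to\beta=\frac{c(4n-5)}{(n-1)(2n-3)}. \tag{4}
$$

Since $if_c(i)\le w(i)\le\pi(i)$, we also have

$$
2a\le w(i)\le nr\qquad(2\le i\le n). \tag{5}
$$

The condition $c>1/(2n-3)$ is equivalent to $R<1$. In this case the constant in (1) is

$$
\Lambda=\frac{(n-1)R}{2(1-R)^2}.
$$

With infinitely many groups, the frequency $q$ of cooperators is mapped to

$$
F_n(q)=\frac{\sum_i\binom ni q^i(1-q)^{n-i}w(i)}{n[1+c(r-1)q]}
\le Rq+\binom n2rq^2. \tag{6}
$$

Suppose $R<1$, and put $R_1=(1+R)/2$. Then $F_n(q)\le R_1q$ for $q\le(1-R)/[n(n-1)r]$. Cooperators below this frequency decline geometrically, in agreement with [5].

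Binomial noise alone does little against this barrier. Consider the Wright–Fisher chain that moves from $x$ to $\mathrm{Bin}(N,F_n(x/N))$, and choose a constant $\theta>0$ with $R_1(e^\theta-1)\le\theta$. The function $e^{\theta x}$ gives a supermartingale below the barrier, so one cooperator fixes in that chain with probability at most $Ce^{-\kappa N/r}$. To obtain (1), we must keep the randomness of group composition.

## 4. Finite number of groups

Consider a generation with $x$ cooperators, of whom $i_j$ are in group $j$. Put

$$
A=\sum_jw(i_j),\qquad T=\sum_j\pi(i_j)=N+c(r-1)x,\qquad p=A/T.
$$

The total $T$ does not depend on the arrangement, and $T\ge\max(N,crx)$. Let $M$ be the size of the pool, $K$ its number of cooperators, and $X'$ the next state. Superposition of Poisson variables gives

$$
M\sim\mathrm{Poisson}(T)\text{ conditioned on }M\ge1,\qquad
K\sim\mathrm{Bin}(M,p),\qquad
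X'\sim\mathrm{Bin}(N,K/M). \tag{7}
$$

It follows that $E[X'(X'-1)\mid A]=N(N-1)[p^2+p(1-p)E(1/M)]$. For $M\ge1$,

$$
\frac1M\le\frac1{M+1}+\frac3{(M+1)(M+2)}.
$$

The right side is decreasing, so its mean is at most its unconditioned Poisson mean. Hence $E(1/M)\le1/T+3/T^2$, and

$$
\begin{aligned}
E[X'\mid A]&=Np,\\
E[X'(X'-1)\mid A]&\le(N/T)^2\,[A^2+(1+3/N)A],\\
\operatorname{Var}(X'\mid A)&\le3Np(1-p).
\end{aligned} \tag{8}
$$

Let $S_k$ count the groups with at least $k$ cooperators, and write $S=S_2$. We say that a *meeting* occurs if $S\ge1$. Two given individuals share a group with probability $(n-1)/(N-1)$, so

$$
E_xS\le\binom x2\frac{n-1}{N-1}\le\frac{nx^2}{2N}. \tag{9}
$$

The vector $(i_1,\dots,i_G)$ is multivariate hypergeometric, and therefore negatively associated [13]. In particular, $E\prod_j\phi_j(i_j)\le\prod_jE\phi_j(i_j)$ for nonnegative nondecreasing functions $\phi_j$. This implies

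$$
\operatorname{Var}S_k\le\min(ES_k,\;G-ES_k),
\qquad
Ee^{uS}\le\exp[(e^u-1)ES]\quad(u\ge0). \tag{10}
$$

The mean change in one generation can be computed exactly. Let $0<x<N$. The first term in the second line of (3) contributes $x[1-c+rc(x-1)/(N-1)]$ to $E_xA$. For the other term, counting cooperator–defector pairs that share a group gives

$$
E_x\sum_{j:\,0<i_j<n}i_j(n-i_j)h_{i_j}=x(N-x)\frac{n-1}{N-1}\,Eh_{1+J}.
$$

Here $J$ counts the cooperators among $n-2$ individuals drawn without replacement from $N-2$, of whom $x-1$ cooperate. Since $E_xX'=NE_xA/T$, we obtain

$$
E_xX'-x=\frac{c\,x(N-x)}{(N-1)T}
\left[\frac{N(r+n-1)}2\,Eh_{1+J}-(N-1+r)\right]. \tag{11}
$$

### 4.1. Asexual reproduction and self-mating

If there is one parent, or if two are drawn with replacement, then $w(i)=if_c(i)$. Equation (11) holds with $h_i=0$, and its right side is negative. Thus

$$
N\rho_1=\lim_{t\to\infty}E_1X_t\le E_1X_1<1.
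$$

A cooperator is never favored under these modes of reproduction. From now on, reproduction is biparental.

### 4.2. Takeover by many cooperators

We first find how many cooperators make fixation likely. Put $q=x/N$, $q'=X'/N$ and

$$
\eta=L\,(N^{-1/2}+r^{-1}),
$$

where the constant $L\ge24(n-1)^2$ will be fixed below. Take $N$ and $r$ large enough that $a\ge1$ and $\eta\le1/2$. Suppose that $\eta\le q<1$.

For $2\le i\le n-1$ we have $f_c/f_d\ge(i-1)/(i+1)\ge1/3$. Both $\pi-f_c$ and $\pi-f_d$ are at most $(n-1)f_d$, so $h_i\ge1/[3(n-1)^2]$. Moreover,

$$
P(J\ge1)\ge\frac{x-1}{N-2}\ge\frac q2,\qquad Nrq\ge L(N+r),\qquad T\le2Nrq.
$$

The bracket in (11) is therefore at least $Nrq/[24(n-1)^2]$, and

$$
Eq'-q\ge s\,q(1-q),\qquad s=\frac{c}{48(n-1)^2}. \tag{12}
$$

To bound the fluctuations, write

$$
A=w(1)x+\sum_{k=2}^n[w(k)-w(k-1)-w(1)]\,S_k.
$$

The coefficients are at most $Cr$ in absolute value. Every group not counted by $S_k$ contains a defector, so (9) and (10) give

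$$
\operatorname{Var}S_k\le N\min(nq^2/2,\;1-q)\le CNq^2(1-q).
$$

Since $T\ge crNq$, we get $\operatorname{Var}p\le C(1-q)/N$. Together with (8) and $Ep\ge q$, this yields $\operatorname{Var}q'\le C_1(1-q)/N$, where $C_1$ does not depend on $L$.

Now set $U=q'+\eta$ and $\bar U=EU$. We have $U\ge\eta$ and $\bar U\ge q+\eta$. Taking expectations in the identity

$$
\frac1U=\frac1{\bar U}-\frac{U-\bar U}{\bar U^2}+\frac{(U-\bar U)^2}{\bar U^2U}
$$

and using (12), we find

$$
E\frac1U-\frac1{q+\eta}\le\frac{1-q}{\bar U^2}\left(\frac{C_1}{N\eta}-s\eta\right).
$$

Choose $L$ so that also $L^2\ge C_1/s$. The right side is then nonpositive.

Consequently, the function $(1+\eta)/(q+\eta)-1=(1-q)/(q+\eta)$ gives a nonnegative supermartingale until the frequency falls below $\eta$. At that moment its value is at least $1/(4\eta)$. Optional stopping gives $1-\rho_x\le4\eta(1-q)/q$, and this bound is trivial for $q<\eta$. We have proved that, for all sufficiently large $N$ and $r$,

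$$
1-\rho_x\le C\left(\frac1{\sqrt N}+\frac1r\right)\frac{N-x}{x}
\qquad(1\le x\le N). \tag{13}
$$

### 4.3. The first meeting

Let $\tau$ be the first generation with a meeting. Fixation requires $\tau<\infty$. Define

$$
m_t=E_x[X_t;\tau\ge t],\qquad
v_t=E_x[X_t(X_t-1);\tau\ge t],\qquad
\zeta=\frac N{N+c(r-1)}.
$$

In a generation without a meeting, $A=w(1)X_t\le RX_t$. Also, $N/T\le\zeta$ whenever $X_t\ge1$. Hence (8) gives

$$
m_{t+1}\le\zeta R\,m_t,\qquad
v_{t+1}\le\zeta^2R^2v_t+(1+3/N)\,\zeta^2R(1+R)\,m_t. \tag{14}
$$

By (9), $P_x(\tau=t)\le(n-1)v_t/[2(N-1)]$. If $\zeta R<1$, summation yields

$$
\rho_x\le P_x(\tau<\infty)\le
\frac{n-1}{2(N-1)(1-\zeta^2R^2)}
\left[x(x-1)+\frac{(1+3/N)\zeta^2R(1+R)}{1-\zeta R}\,x\right]. \tag{15}
$$

For $R<1$ we may replace $\zeta$ by $1$. Thus, for every $N$ and $r$,

$$
\rho_x\le\frac{Cx^2}N,\qquad
N\rho_1\le NP_1(\tau<\infty)\le\frac{N+3}{N-1}\,\Lambda. \tag{16}
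$$

We next find the limiting probability of a meeting. Let $N,r\to\infty$ with $r/N\to\lambda\in[0,\infty)$. For fixed $x$, there is no meeting with probability tending to one. In (7), $K$ then converges in law to $\mathrm{Poisson}(Rx)$, and $M/N\to1+c\lambda x$ in probability. The transition probabilities therefore converge to those of the chain defined by $Z_0=1$ and

$$
E[z^{Z_{t+1}}\mid Z_t=x]
=\exp\left\{Rx\left[\exp\left(\frac{z-1}{1+c\lambda x}\right)-1\right]\right\}. \tag{17}
$$

By induction, for each $t$ the measure $P_1(X_t=\cdot\,,\tau\ge t)$ converges in total variation to the law of $Z_t$.

For fixed $x$, the probability that more than one pair of cooperators meets is $O(N^{-2})$. Thus $NP_x(S\ge1)\to(n-1)\binom x2$, and

$$
NP_1(\tau=t,\,X_t=x)\longrightarrow(n-1)\binom x2P(Z_t=x). \tag{18}
$$

For $R<1$ we claim that these limits can be summed:

$$
NP_1(\tau<\infty)\longrightarrow
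\Psi(\lambda):=\frac{n-1}2\sum_{t\ge0}E[Z_t(Z_t-1)]. \tag{19}
$$

Fatou's lemma gives the lower bound. For $\lambda=0$, the chain $Z$ is a Galton–Watson process whose offspring law has mean $R$ and second factorial moment $R(1+R)$. Its moments satisfy (14) with equality, with $\zeta=1$ and without the term $3/N$. Hence

$$
\Psi(0)=\frac{n-1}2\,\frac{R(1+R)}{(1-R)(1-R^2)}=\Lambda,
$$

and (16) supplies the upper bound.

For $\lambda>0$, the function $(N/T)^2[R^2x^2+(1+3/N)Rx]$ arising from (8) is uniformly bounded, because $Nx/T\le N/(cr)$. It converges pointwise to $E[Z_{t+1}(Z_{t+1}-1)\mid Z_t=x]$. Therefore $\limsup v_t\le E[Z_t(Z_t-1)]$ for each $t$. Since (14) gives $v_t\le CR^t$, we can sum over $t$. This proves (19).

Note that $0<\Psi(\lambda)<\Lambda$ for $\lambda>0$. The first inequality holds because $P(Z_1=2)>0$. The second follows from (15), since $\zeta\to1/(1+c\lambda)<1$.

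### 4.4. From the first meeting to fixation

Let $N,r\to\infty$, fix $x\ge2$, and condition on a meeting. With probability tending to one, exactly one pair meets, so $A=w(2)+(x-2)w(1)$. Then $Np\to\infty$, and (4), (8) and Chebyshev's inequality give

$$
X'=(1+o(1))\,\frac{\beta rN}{N+crx}\quad\text{in probability}. \tag{20}
$$

If $r\gg\sqrt N$, this is much larger than $\sqrt N+N/r$. By (13), fixation follows with probability tending to one.

**The case $r\gg\sqrt N$ with $r/N\to\lambda<\infty$.** Equation (18) and Fatou's lemma now give $\liminf N\rho_1\ge\Psi(\lambda)$. For $R<1$, equation (19) gives the matching upper bound, so $N\rho_1\to\Psi(\lambda)$. For $R\ge1$ and $\lambda=0$, the series defining $\Psi(0)$ diverges, so $N\rho_1\to\infty$.

**The case $r\gg N$.** Here $\zeta\sim N/(cr)\to0$. Starting from one cooperator, $K$ converges in law to $\mathrm{Poisson}(R)$, and $\zeta M/N\to1$ in probability. Fatou's lemma gives

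$$
P_1(X_1=2)=E\left[\binom N2\left(\frac KM\right)^2\left(1-\frac KM\right)^{N-2}\right]
\ge(1-o(1))\,\frac{\zeta^2R(1+R)}2.
$$

These two cooperators meet with probability $(n-1)/(N-1)$, and then fix with probability tending to one. The resulting lower bound matches (15). Thus, for any $0<c<1$,

$$
\rho_1\sim\frac{(n-1)R(1+R)}{2c^2}\,\frac N{r^2}. \tag{21}
$$

**The case $r/\sqrt N\to\gamma\in(0,\infty)$ with $R<1$.** By (20), the first meeting leaves about $\beta\gamma\sqrt N$ cooperators, so we study the chain on the scale $\sqrt N$.

Suppose that $x/\sqrt N\to y>0$. The expected number of groups with three or more cooperators is $O(x^3/N^2)$, which tends to zero. The number with exactly two has $k$th factorial moment

$$
(G)_k\binom n2^k\frac{(x)_{2k}\,(N-x)_{(n-2)k}}{(N)_{nk}}
\longrightarrow\left[\frac{(n-1)y^2}2\right]^k,
$$

where $(u)_k$ is the falling factorial. Hence $S$ is asymptotically Poisson. Also, $T/N\to1+c\gamma y$, and (8) shows that $(X'-Np)/\sqrt N\to0$ in probability.

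These limits hold for every sequence with $x/\sqrt N\to y$. By induction, $X_t/\sqrt N$ converges in law to $Y_t$, where $Y_0=y$ and

$$
Y_{t+1}=\frac{RY_t+\beta\gamma\,\xi_t}{1+c\gamma Y_t},
\qquad
\xi_t\sim\mathrm{Poisson}\!\left(\tfrac{n-1}2Y_t^2\right)\text{ given the past}. \tag{22}
$$

From any state at most $B$, all future $\xi_t$ vanish with probability at least $\exp\{-(n-1)B^2/[2(1-R^2)]\}$. On that event $Y_t\to0$. Lévy's zero–one law therefore shows that $Y_t$ tends almost surely to $0$ or to $\infty$.

Apply (13) and (16) to the identity $\rho_x=E_x\rho_{X_t}$. For a constant $C_\gamma$,

$$
E(1-C_\gamma/Y_t)^+\le\liminf\rho_x\le\limsup\rho_x\le E\min(1,CY_t^2).
$$

Letting $t\to\infty$ proves that $\rho_x\to P_y(Y_t\to\infty)$. By (19) and Scheffé's lemma, the convergence in (18) holds in $\ell^1$ over $(t,x)$. Summing over the time and state of the first meeting gives

$$
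N\rho_1\to\Lambda\,\Phi(\gamma),\qquad
\Phi(\gamma):=P(Y_t\to\infty\mid Y_0=\beta\gamma). \tag{23}
$$

We have $\Phi(\gamma)<1$ because all the $\xi_t$ can vanish. We have $\Phi(\gamma)>0$ because $Y_1$ is unbounded and $P_y(Y_t\to\infty)\ge1-C_\gamma/y$.

### 4.5. Phase diagram

The following statement collects these results and the bounds of Appendix A.

**Theorem.** *Fix $n\ge3$ and $1/(2n-3)<c<1$. For all $N$ and all $r>1$,*

$$
N\rho_1\le\min\left\{\frac{N+3}{N-1}\,\Lambda,\;\;Ce^{-\kappa N/r^2}\right\}.
$$

*There is a constant $r_0=r_0(n,c)$ such that $N\rho_1\ge e^{-CN/r^2}$ for $r_0\le r\le\sqrt N$. As $N\to\infty$, the fixation probability behaves as follows.*

| Amplification factor | Behavior of $N\rho_1$ |
|---|---|
| $r\ll\sqrt N$ | tends to $0$ |
| $r/\sqrt N\to\gamma\in(0,\infty)$ | tends to $\Lambda\Phi(\gamma)\in(0,\Lambda)$ |
| $\sqrt N\ll r\ll N$ | tends to $\Lambda$ |
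| $r/N\to\lambda\in(0,\infty)$ | tends to $\Psi(\lambda)\in(0,\Lambda)$ |
| $r\gg N$ | is asymptotic to $(n-1)R(1+R)N^2/(2c^2r^2)$ |

Every sequence $r(N)$ has a subsequence in one of these regimes, so the table proves both directions of (1).

The constant $\Lambda$ decreases with $c$. It equals $1$ when $(n-1)R=2(1-R)^2$, that is, at

$$
c_*(n)=1-\frac{(n-2)\left[n+3-\sqrt{(n-1)(n+7)}\right]}{2(2n-3)}
=1-\frac2n+O(n^{-2}). \tag{24}
$$

Recall from Section 4.4 that $N\rho_1\to\infty$ in the middle regime if $c\le1/(2n-3)$. Applying also (13) with $x=N-1$, we obtain the condition for origination.

**Corollary.** *Fix $n\ge3$ and $c$, and let $N\to\infty$.*

1. *If $0<c<c_*(n)$ and $\sqrt N\ll r\ll N$, a single cooperator fixes with probability greater than $1/N$ for all large $N$. A single defector fixes with probability $o(1/N)$.*
2. *If $c_*(n)<c<1$, then for all large $N$ a single cooperator fixes with probability less than $1/N$, whatever the value of $r$.*

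The next table compares the two bounds on the cost.

| Group size $n$ | 3 | 4 | 8 | 20 | 50 |
|---|---|---|---|---|---|
| Deterministic bound $1/(2n-3)$ | 0.333 | 0.200 | 0.077 | 0.027 | 0.010 |
| Finite population bound $c_*(n)$ | 0.745 | 0.749 | 0.826 | 0.915 | 0.963 |
| $\Lambda$ at $c=1/2$ | 12 | 6.67 | 9.02 | 20.7 | 50.6 |

## 5. Discussion

Stability of defection does not prevent a single strong altruist from being favored in Hamilton's model. No positive assortment is involved: a companion of a cooperator cooperates with probability $(x-1)/(N-1)$, which is below the population frequency. Chance meetings and biparental reproduction are both needed. With binomial noise around the deterministic map, fixation is exponentially unlikely in $N/r$ (Section 3). With asexual reproduction, it is always less likely than for a neutral mutant (Section 4.1).

Two trends of the deterministic analysis change in a finite population. First, large groups tolerate higher costs, because two cooperators meet with probability proportional to $n-1$. Second, a larger benefit can hurt. By (21), a single cooperator is disfavored for $r\gg N$ even when $c<1/(2n-3)$, where cooperators invade the infinite population.

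The advantage we find is relative to neutrality, since the fixation probability remains of order $1/N$. It also needs a large amplification factor. For a given $r$, the best population sizes satisfy $r\ll N\ll r^2$. The natural setting is therefore one such as enzyme production by early replicators, for which Fontanari and Santos [5] argue that $r$ is very large. Our limits are taken at fixed $n$ and $c$, and we have not estimated how large $N$ must be for them to be accurate.

The value of $\Lambda$ depends on the second moment of the offspring distribution, and hence on the Poisson pool, whereas the deterministic map depends only on the mean. We have not treated the dioecious variant in [5], where single-sex groups are sterile and the total output depends on the arrangement.

## Appendix A. Small amplification factors

Assume $R<1$, and recall that $R_1=(1+R)/2$.

### A.1. Upper bound

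Let $g(u)=e^u-1-u$. Put $\theta=\varepsilon/r$ and $\theta'=\theta(1+4\theta)$, where the constant $\varepsilon\le\min(1/16,\,1/(2n))$ will be chosen small. Define

$$
\psi(x)=g(\theta x)+B\theta^2x,\qquad B=\frac{10}{1-R_1},\qquad \delta=\frac{1-R_1^2}{4n^3}.
$$

We show that $E_x\psi(X')\le\psi(x)$ when $x\le\varepsilon N/r$ and $r^2\le\delta N$.

First condition on $A$ and $M$, so that $X'$ has mean $Np\le A$. If $M\ge N/2$, the two binomial steps in (7) give

$$
E[e^{\theta X'}\mid A,M]
\le\exp\left\{Mp\left[e^{(N/M)(e^\theta-1)}-1\right]\right\}
\le e^{\theta'Np}.
$$

The last step uses $e^u-1\le u+u^2$ on $[0,1]$ twice. Hence $E[g(\theta X')\mid A,M]\le g(\theta'A)+4\theta^2A$.

If $M<N/2$, convexity bounds the same conditional mean by $p\,g(\theta N)\le\theta^2ANe^{N/16}$. This case has probability at most $e^{-N/8}$ by the Poisson Chernoff bound. Since $Ne^{-N/16}<6$,

$$
E[g(\theta X')\mid A]\le g(\theta'A)+10\,\theta^2A. \tag{A.1}
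$$

Next we average over arrangements. By (4) and (5), $A\le\bar A:=Rx+nrS$. Since $\theta'nr\le1$, equations (9) and (10) give

$$
Ee^{\theta'\bar A}\le e^{\theta'E\bar A+d},
\qquad
d:=g(\theta'nr)\,ES\le2n^3\,\frac{r^2}N\,\theta^2x^2.
$$

For $x\le\varepsilon N/r$, we have $E\bar A\le(R+n^2\varepsilon/2)x$ and $d\le2n^3\varepsilon^2\theta x$. We can therefore fix $\varepsilon$ so small that $\theta'E\bar A+d\le R_1\theta x$. The power series of $g$ and the assumption $r^2\le\delta N$ now give

$$
Eg(\theta'\bar A)\le g(R_1\theta x)+d
\le g(\theta x)-\tfrac12(1-R_1^2)\theta^2x^2+d
\le g(\theta x).
$$

Also, $E_xX'\le E_xA\le R_1x$. Combining these estimates with (A.1),

$$
E_x\psi(X')\le g(\theta x)+(10+B)R_1\theta^2x\le\psi(x).
$$

Fixation requires exceeding $\varepsilon N/r$. Optional stopping and $\psi(1)\le(1+B)\theta^2$ yield

$$
N\rho_1\le\frac{N\psi(1)}{\psi(\varepsilon N/r)}\le(1+B)\frac u{g(u)},
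\qquad u=\frac{\varepsilon^2N}{r^2}.
$$

Since $u\ge\varepsilon^2/\delta$, the right side is at most $Ce^{-u/2}$. For $r^2>\delta N$, the bound $N\rho_1\le Ce^{-\kappa N/r^2}$ follows from (16) by enlarging $C$.

### A.2. Lower bound

Let $r_0\le r\le\sqrt N$, with $r_0$ large. We bound from below the probability that the number of meetings doubles in successive generations.

By (13), there is a constant $D\ge1$ such that $\rho_x\ge1/2$ for $x\ge x_*:=DN/r$. For large $r_0$ we have $2<x_*\le N$. Put

$$
b=\frac c{(n-1)(1+D)},\qquad k_*=\frac{x_*}{br}=\frac{DN}{br^2}>1.
$$

If $x<x_*$, then $T\le(1+D)N$. By (5), any arrangement with $S\ge k\ge1$ then has $Np\ge2brk$. For such an arrangement, (8) and Chebyshev's inequality give

$$
P(X'\ge brk\mid A)\ge1-\frac{12}{Np}\ge\frac12. \tag{A.2}
$$

Now suppose that $brk\le x<x_*$, and place the cooperators one at a time in uniformly chosen free places. Take $r_0\ge8n/b$. Once $\lceil x/2\rceil$ have been placed, and as long as $S<2k$, at least $x/2-2nk\ge x/4$ of them are alone in their groups. Each such group has at least two free places. The next placement therefore increases $S$ with probability at least $x/(2N)$.

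Divide the remaining placements into $2k$ blocks, each of length at least $\lfloor x/(4k)\rfloor\ge x/(8k)$. A block that starts with $S<2k$ increases $S$ with conditional probability at least

$$
1-\exp\left(-\frac{x^2}{16kN}\right)
\ge1-\exp\left(-\frac{bDk}{16k_*}\right)
\ge\frac{bDk}{32k_*}.
$$

Hence $P_x(S\ge2k)\ge[bDk/(32k_*)]^{2k}$.

Let $u_k=\min\{\rho_x:x\ge\min(brk,x_*)\}$. Then $u_k\ge1/2$ for $k\ge k_*$. For $k<k_*$, the last estimate and (A.2) give

$$
u_k\ge\frac12\left(\frac{bDk}{32k_*}\right)^{2k}u_{2k}.
$$

Iterating over powers of two,

$$
-\ln u_1\le\ln2+\sum_{j\ge0:\;2^j<k_*}\left[\ln2+2^{j+1}\ln\frac{32k_*}{bD\,2^j}\right]\le Ck_*.
$$

The last inequality follows by summing downward from the largest $j$.

Finally, the convergence to (17) with $\lambda=0$ shows that $P_1(X_1=2)\ge\kappa$ throughout the range considered, if $r_0$ is large. The two cooperators meet with probability $(n-1)/(N-1)$. Applying (A.2) with $k=1$ gives $N\rho_1\ge\kappa u_1$. Since $N/r^2\ge1$, we conclude that $N\rho_1\ge e^{-CN/r^2}$.
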